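\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=27mm]{geometry}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\XX}{\mathsf X}
\newcommand{\BB}{\mathsf B}
\newcommand{\MM}{\mathsf M}
\newcommand{\WW}{\mathsf W}
\newcommand{\xx}{\mathsf x}
\newcommand{\hh}{\mathsf h}
\newcommand{\pp}{\mathsf p}
\newcommand{\qq}{\mathsf q}
\newcommand{\bb}{\mathsf b}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\proj}{\mathrm{proj}}
\DeclareMathOperator{\spl}{split}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
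\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=0pt}

\title{A Square-Root Barrier for Splitting Monotone Operators\\
into Low-Dimensional Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone inclusion is commonly split by rewriting it, on a larger
space, as a linear coupling of simple operators. We study how much
speed such a reformulation can buy. For every $\delta>0$, we show
that there are polyhedra defined by $m$ inequalities in $\RR^n$,
with $n$ proportional to $\log m$, which have the following
property. On every reformulation of the projection problem by
monotone blocks of dimension at most $cn^{1/3}$, the
Douglas--Rachford and forward-backward-forward methods need
$m^{1/2-\delta}$ iterations to reach a fixed accuracy on the unit
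ball. The constant $c$ and the accuracy depend only on $\delta$,
and the usual Kuhn--Tucker formulation attains $O(\sqrt m)$. The
reformulation may depend on the polyhedron and have infinitely many
blocks. The point to be projected must enter linearly, the answer
must be read through the adjoint map, and the parameters and
starting point must not depend on that point. The same lower bound
holds for the norm of the coupling times the squared distance to
the lifted solutions. It follows that, at a small fixed accuracy,
the worst-case cost of splitting a maximally monotone operator on
$\RR^n$ is $\exp(\Theta(n))$ throughout this range of block
dimensions. We also obtain a superpolynomial bound for the
semidefinite cone at inverse polynomial accuracy.
\end{abstract}

\noindent{\bfseries MSC.} 47H05, 49M27, 65K05, 90C25, 90C60.

\section{Introduction}

The Douglas--Rachford method \cite{LM} handles two monotone
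operators. Its descendants handle more by moving to a larger space:
a product of copies of the primal space \cite{Spin}, the
primal-dual space of the Kuhn--Tucker conditions \cite{BAC,CE}, or
the still larger space on which B\`ui and Combettes \cite{BC}
define their saddle operator. In each case the problem becomes a
list of operators, to be activated separately, tied together by a
linear map. The success of this strategy raises two questions.
\begin{itemize}[itemsep=0pt]
\item
With $m$ constraints, the norm of the coupling, and with it the
standard iteration bound, grows like $\sqrt m$. Can a better choice
of the large space remove this growth?
\item
The operators in the list are assumed to have tractable resolvents.
Can an operator with an expensive resolvent be broken into
low-dimensional ones by a further enlargement, at a moderate cost
in iterations?
\end{itemize}
To address them, we let the reformulation itself be the unknown.

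\begin{problem}
\label{prob}
Let $\HH$ be a real Hilbert space with closed unit ball $Z$, let
$A\colon\HH\to2^\HH$ be maximally monotone with $0\in A0$, and let
$d\geq1$ be an integer. A \emph{$d$-split form} on $\HH$ consists
of the following data.
\begin{enumerate}[label={\rm[\alph*]}]
\item
A Hilbert direct sum $\XX=\bigoplus_{k\in K}\XX_k$, where $K$ is an
arbitrary set and $\dim\XX_k\leq d$.
\item
A maximally monotone operator
$\BB\colon\xx\mapsto\XX\cap\prod_{k\in K}B_k\xx_k$ on $\XX$, where
each $B_k\colon\XX_k\to2^{\XX_k}$ is monotone.
\item
Bounded linear operators $E\colon\HH\to\XX$ and
$\WW\colon\XX\to\XX$ such that $\WW$ is monotone and
$\MM=\WW+EE^*\neq0$.
\end{enumerate}
With an input $z\in Z$, the form associates the inclusion
\begin{equation}
\label{e:incl}
\text{find}\;\xx\in\XX\;\text{such that}\;Ez\in\BB\xx+\MM\xx
\end{equation}
and the output $E^*\xx$. The task is to choose a form whose output
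is close to $J_Az$ for every $z\in Z$, and for which
\eqref{e:incl} can be solved in few iterations.
\end{problem}

The output is the resolvent at $z$ of the operator
$(E^*(\BB+\WW)^{-1}E)^{-1}$, which is what remains of $\BB+\WW$
once the auxiliary variables are eliminated. The saddle operator of
\cite{BC} is of the type $\BB+\WW$ whenever its joint operator
$\boldsymbol R$ is linear and its other constituents act on blocks
of dimension at most $d$. There, $E$ injects the primal space, and
$z$ is added to the data $\boldsymbol s^*$. Forms obtained by
nesting sums, parallel sums, and linear compositions are covered as
well, and so is blockwise preconditioning. We measure the best
achievable performance at accuracy $\varepsilon$ by a number
$\spl_d(A,\varepsilon)$ (Definition~\ref{d:split}). It is a lower
bound both for the iteration counts of two standard methods and for
the quantity $\|\MM\|\,\|\xx-\xx_0\|^2$, where $\xx_0$ is any
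starting point independent of $z$.

Both questions have negative answers in the worst case, for blocks
that are not too large. Given $\delta>0$, our main result,
Theorem~\ref{t:main}, provides constants $\varepsilon,c>0$ and
polyhedra $C\subset\RR^n$ with $m=\exp(\Theta(n))$ constraints such
that
\begin{equation}
\label{e:law}
m^{1/2-\delta}\leq\spl_d(N_C,\varepsilon)\leq O(\sqrt m)
\quad\text{for}\quad1\leq d\leq cn^{1/3}.
\end{equation}
The upper bound is that of the ordinary Kuhn--Tucker formulation,
whose blocks are scalar. Thus neither extra variables nor arbitrary
monotone blocks of polynomially growing dimension lower the
exponent by more than $\delta$.

Several kinds of lower bounds precede ours. Oracle bounds such as
\cite{WS} depend on hiding the instance from the algorithm, whereas
here the form is designed with full knowledge of $A$. The theory of
minimal lifting \cite{Ryu,MT} counts the copies of the space needed
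by an algorithm for a given decomposition. Closest to our problem
is the theory of extended formulations
\cite{Yan,GPT,KSZ,Indep}, and in particular the results of Fawzi
\cite{Faw} and of Song and Parrilo \cite{SP} on approximating the
semidefinite cone by polyhedra or by small semidefinite blocks.
These works bound the \emph{number} of blocks. They do not bound
the number of iterations, each of which activates all the blocks at
once. Related questions for norm-constrained neural networks of
unrestricted width are studied in \cite{Gou,MFS,Depth}.

In Section~\ref{sec:2}, we show that a fast algorithm yields a
factorization of small norm of the kernel
$\scal{z-z'}{Fz-Fz'}$, where $F$ is its output map. This adapts the
factorization principle of Yannakakis \cite{Yan}. We rule out such
factorizations with nearly copositive test matrices, in the spirit
of \cite{FP,CLRS}. Section~\ref{sec:3} contains the proof of
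\eqref{e:law}. Its main ingredient, Theorem~\ref{t:pos}, says that
noise on the discrete cube makes the nearly nonnegative functions
of a low-dimensional space nearly nonnegative
\emph{simultaneously}. This is the step that keeps the exponent
independent of $d$. Section~\ref{sec:4} treats general maximally
monotone operators and the semidefinite cone. Two lemmas are
deferred to the Appendix.

\medskip\noindent{\bfseries Notation.}
For monotone operators we follow \cite{Book}: $J_A=(\Id+A)^{-1}$,
and $N_C$ and $\proj_C=J_{N_C}$ are the normal cone operator and
the projector of a closed convex set $C$. We write
$t_\pm=\max\{\pm t,0\}$. For a function on a finite set, and in
particular for a matrix, $\EE$ and $\|\cdot\|_p$ refer to the
uniform probability measure. The inequality $M\geq0$ is entrywise,
and $u\otimes v=(u_iv_j)$.

Let $\Omega=\{-1,1\}^n$, with uniform measure $\mu$, and let
$\omega^l$ be $\omega$ with its $l$th sign reversed. For
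$a,b\in\Omega$, define $e_j(a,b)$ by
$\prod_{l=1}^n(1+sa_lb_l)=\sum_js^je_j(a,b)$. Then $e_j$ is the
kernel of the orthogonal projector $\Pi_j$ of $L^2(\mu)$ onto the
homogeneous multilinear polynomials of degree $j$. For
$\sigma\in[0,1]$, the noise operator
$T_\sigma=\sum_j\sigma^j\Pi_j$ has norm $1$, fixes the constants,
and preserves nonnegativity. Set
\[
\mathcal E(f)=\sum_jj\|\Pi_jf\|_2^2
=\frac14\sum_{l=1}^n\EE\big|f(\omega)-f(\omega^l)\big|^2.
\]
We use two classical facts \cite{Gross,OD}. The first is the
hypercontractive inequality
$\|T_\sigma f\|_2\leq\|f\|_{1+\sigma^2}$. The second is the
logarithmic Sobolev inequality
$\EE[f^2\ln(f^2/\|f\|_2^2)]\leq2\mathcal E(f)$. Together with
Jensen's inequality, the latter gives
\begin{equation}
\label{e:FK}
\mu(f\neq0)\leq e^{-h}\quad\Rightarrow\quad
\mathcal E(f)\geq\tfrac h2\|f\|_2^2.
\end{equation}

\section{The cost of a split form}
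\label{sec:2}

We consider the Douglas--Rachford method \cite{LM}, in which the
linear part is inverted exactly, and Tseng's
forward-backward-forward method \cite{Tseng}.

\begin{algorithm}
\label{algo}
Fix a $d$-split form, a point $\hh_0\in\XX$, and parameters
$\gamma$ and $\lambda$ as below, all independent of $z\in Z$. For
$j=0,1,\ldots$, iterate either
\begin{equation}
\label{e:DR}
\pp_j=J_{\gamma\BB}\hh_j,\quad
\qq_j=J_{\gamma\MM}(2\pp_j-\hh_j+\gamma Ez),\quad
\hh_{j+1}=\hh_j+\lambda(\qq_j-\pp_j),
\end{equation}
where $\gamma>0$ and $0<\lambda\leq2$, or
\begin{equation}
\label{e:FBF}
\pp_j=\qq_j=J_{\gamma\BB}(\hh_j-\gamma\MM\hh_j+\gamma Ez),\quad
\hh_{j+1}=\pp_j+\gamma\MM(\hh_j-\pp_j),
\end{equation}
where $0<\gamma\leq1/\|\MM\|$ and, by convention, $\lambda=1$. The
outputs are $x_j(z)=E^*\qq_j$ and their averages
$\overline x_\ell(z)=\ell^{-1}\sum_{j<\ell}x_j(z)$.
\end{algorithm}

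\begin{definition}
\label{d:split}
In Problem~\ref{prob}, let $\varepsilon\geq0$. We denote by
$\spl_d(A,\varepsilon)$ the infimum of the numbers $P$ for which
some $d$-split form has at least one of the following properties.
\begin{enumerate}[label={\rm[\alph*]}]
\item
There is $\xx_0\in\XX$ such that, for every $z\in Z$,
\eqref{e:incl} has a solution $\xx$ with
$\|E^*\xx-J_Az\|\leq\varepsilon$ and
$\|\MM\|\,\|\xx-\xx_0\|^2\leq P$.
\item
$P\geq1$ is an integer, and some instance of Algorithm~\ref{algo}
satisfies $\|\overline x_P(z)-J_Az\|\leq\varepsilon$ for every
$z\in Z$.
\item
$P\geq1$ is an integer, and some instance of Algorithm~\ref{algo}
satisfies $\|x_j(z)-J_Az\|\leq\varepsilon$ for every $z\in Z$ and
every $j\geq P$.
\end{enumerate}
\end{definition}

A lower bound on $\spl_d(A,\varepsilon)$ therefore applies to all
three criteria. We shall derive such bounds from a quantity that
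involves no algorithm.

\begin{definition}
\label{d:cost}
For $F\colon Z\to\HH$, let $\cost_d(F)$ be the infimum of the
numbers $\Gamma$ for which there is a family of pairs of maps
$y_k,v_k\colon Z\to\RR^d$ such that, for all $z,z'\in Z$,
\[
\scal{z-z'}{Fz-Fz'}=\sum_k\scal{y_k(z)-y_k(z')}{v_k(z)-v_k(z')},
\]
every term of this sum is nonnegative, and
$\sum_k(\|y_k(z)\|^2+\|v_k(z)\|^2)\leq\Gamma$.
\end{definition}

Note that adding a constant to $F$ does not change its cost.

\begin{proposition}
\label{p:cost}
In the setting of Problem~\ref{prob} and Algorithm~\ref{algo}, let
$\ell\geq1$ be an integer.
\begin{enumerate}
\item
The map $\overline x_\ell$ is nonexpansive and
$\cost_d(\overline x_\ell)\leq11\ell$.
\item
If Definition~\ref{d:split}{\rm[a]} holds, then \eqref{e:FBF} with
$\gamma=1/\|\MM\|$ and $\hh_0=\xx_0$ satisfies
$\|\overline x_\ell(z)-J_Az\|\leq\varepsilon+\sqrt{P/(2\ell)}$
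on $Z$.
\item
Let $0<\varepsilon\leq1$. If $\cost_d(F)\geq\Gamma$ whenever
$\sup_Z\|F-J_A\|\leq3\varepsilon$, then
$\spl_d(A,\varepsilon)\geq\varepsilon^2\Gamma/33-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Define $\bb_j\in\BB\pp_j$ by writing the argument of
$J_{\gamma\BB}$ as $\pp_j+\gamma\bb_j$. In \eqref{e:DR} we have
$\pp_j-\qq_j-\gamma\bb_j=\gamma(\MM\qq_j-Ez)$, and we set
$\mathsf g_j=\sqrt{\lambda(2-\lambda)}(\pp_j-\qq_j)$. In
\eqref{e:FBF} we have $\hh_j-\hh_{j+1}=\gamma(\bb_j+\MM\pp_j-Ez)$,
and we set
$\mathsf g_j=(\Id-\gamma^2\MM^*\MM)^{1/2}(\hh_j-\pp_j)$. Let
$\Delta$ denote the difference between two runs of the same
recursion, whose inputs and starting points may differ. In both
cases, expanding $\|\Delta\hh_{j+1}\|^2$ gives
\begin{equation}
\label{e:energy}
\scal{\Delta z}{\Delta x_j}
=\frac{\|\Delta\hh_{j+1}\|^2-\|\Delta\hh_j\|^2
+\|\Delta\mathsf g_j\|^2}{2\gamma\lambda}
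+\scal{\Delta\qq_j}{\MM\Delta\qq_j}
+\scal{\Delta\pp_j}{\Delta\bb_j}.
\end{equation}
The last term is a sum of nonnegative contributions, one from each
block. Also,
$\scal{\Delta\qq_j}{\MM\Delta\qq_j}\geq\|\Delta x_j\|^2$ and
$\|E\|^2\leq\|\MM\|$, because $\WW$ is monotone.

(i): Here $\Delta\hh_0=0$. Averaging \eqref{e:energy} over $j<\ell$
yields
\begin{equation}
\label{e:avg}
\scal{\Delta z}{\Delta\overline x_\ell}
=\|\Delta f\|^2+\frac1\ell\sum_{j<\ell}
\scal{\Delta\pp_j}{\Delta\bb_j},
\end{equation}
where the Hilbert-space-valued map $f$ lists suitable multiples of
$\hh_\ell$, of the vectors $\mathsf g_j$, and of the vectors
$(\MM+\MM^*)^{1/2}\qq_j$. We have
$\|\Delta f\|^2\geq\ell^{-1}\sum_{j<\ell}\|\Delta x_j\|^2
\geq\|\Delta\overline x_\ell\|^2$, so $\overline x_\ell$ is
nonexpansive. Translate $f$ so that $f(0)=0$. Then \eqref{e:avg}
gives $\|f(z)\|\leq1$ on $Z$. Taking for $y_k=v_k$ the coordinates
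of $f$ in an orthonormal basis accounts for $\|\Delta f\|^2$ at
cost at most $2$.

Now compare the inputs $z\in Z$ and $0$. Since
$\scal{z}{\Delta x_j}-\|\Delta x_j\|^2\leq1/4$, \eqref{e:energy}
gives $\|\Delta\hh_j\|^2\leq\gamma j$. In \eqref{e:FBF} we also
have $\gamma\|E\|\leq\sqrt\gamma$. Hence, for both recursions and
every $j<\ell$,
\[
\|\Delta\pp_j\|^2+\gamma^2\|\Delta\bb_j\|^2
\leq\|\Delta(\pp_j+\gamma\bb_j)\|^2
\leq(2\sqrt{\gamma j}+\sqrt\gamma)^2\leq9\gamma\ell.
\]
The blocks of $(\pp_j(z)-\pp_j(0))/\sqrt{\gamma\ell}$ and of
$\sqrt{\gamma/\ell}\,(\bb_j(z)-\bb_j(0))$, for $j<\ell$, therefore
account for the sum in \eqref{e:avg} at cost at most $9\ell$.

(ii): A solution $\xx$ of \eqref{e:incl} is a constant run of
\eqref{e:FBF}. Comparing with this run, \eqref{e:energy} with
$\Delta z=0$ gives
$2\gamma\sum_{j<\ell}\|x_j(z)-E^*\xx\|^2\leq\|\xx_0-\xx\|^2$.
We conclude by convexity.

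(iii): We take the cases of Definition~\ref{d:split} in turn. In
case [b], (i) gives $11P\geq\Gamma$. In case [a], apply (ii) and
then (i) with $\ell=\lfloor P/\varepsilon^2\rfloor+1$ to get
$11(P/\varepsilon^2+1)\geq\Gamma$. In case [c], set
$\ell=\lceil2P/\varepsilon\rceil$ and
$F=\overline x_\ell-\overline x_\ell(0)$. The maps $\overline x_P$
and $J_A$ are nonexpansive and $J_A0=0$. Separating the first $P$
terms of the average thus gives
$\|F-J_A\|\leq2P/\ell+2\varepsilon\leq3\varepsilon$ on $Z$. Hence
$\Gamma\leq11\ell\leq33P/\varepsilon$.
\end{proof}

The following objects will certify that the cost is large.

\begin{definition}
\label{d:test}
Let $I$ and $J$ be nonempty finite sets, let $w\in\RR^{I\times J}$,
and set $\Phi(M)=\EE[w_{ij}M_{ij}]$. Given $\kappa\geq1$ and
$\eta>0$, we call $w$ a \emph{$(D,\kappa,\eta)$-test} if the
following hold.
\begin{enumerate}[label={\rm[\alph*]}]
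\item
$|w_{ij}|\leq\kappa$, and every row and every column of $w$ has
mean at least $1/2$.
\item
$|\Phi(u\otimes v)|\leq3\|u\|_2\|v\|_2$ for all $u$ and $v$.
\item
$\Phi(M)\geq-\eta\|M\|_2$ for every $M\geq0$ of rank at most $D$.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{p:test}
In Problem~\ref{prob}, let $0<\varepsilon\leq1$, and let $w$ be a
$(2d+2,\kappa,\eta)$-test with at most $2^n$ rows and at most $2^n$
columns, where $n\geq1$. Suppose that points
$(z_p)_{p\in I\sqcup J}$ in $Z$ satisfy
\begin{equation}
\label{e:neg}
\Phi\big((\scal{z_i-z_j}{J_Az_i-J_Az_j})_{i,j}\big)
\leq-37\varepsilon.
\end{equation}
Then
$\spl_d(A,\varepsilon)\geq\varepsilon^3/(2^{14}\kappa^2n\eta)-1$.
\end{proposition}

\begin{proof}
We first treat one block. Let $y_p,v_p\in\RR^d$, for
$p\in I\sqcup J$, be such that
$M_{ij}=\scal{y_i-y_j}{v_i-v_j}\geq0$. Set
$s_p=\|y_p\|^2+\|v_p\|^2$ and $s=\EE_is_i+\EE_js_j$. We claim that
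\begin{equation}
\label{e:block}
\Phi(M)\geq-204\kappa^2n\eta s.
\end{equation}
The rank of $M$ is at most $2d+2$. However, $\|M\|_2$ can be much
larger than $s$, so the large entries must be treated separately.

Assume that $s>0$ and set $L=8\kappa$. Let $r_p$ be the smallest of
the numbers $2^l\sqrt{Ls}$, $l=0,1,\ldots$, whose square is at
least $s_p$. Then $r_p^2\leq Ls+4s_p$. Since $s_p\leq2^ns$, the
numbers $r_p$ take at most $n$ values. By Markov's inequality, the
minimal value $\sqrt{Ls}$ is taken on a fraction at least $1-1/L$
of each of $I$ and $J$. With $q_p=\scal{y_p}{v_p}$, we have
$|q_p|\leq r_p^2/2$ and $|M_{ij}-q_i-q_j|\leq r_ir_j$. Define
\[
R=\{(i,j)\mid q_i>Lr_ir_j\}\quad\text{and}\quad
R'=\{(i,j)\mid q_j>Lr_ir_j\}.
\]
On $R$ we have $r_j<r_i$, and hence
$|M_{ij}-q_i|\leq2r_ir_j\leq2q_i/L$. On $R'$ we have $r_i<r_j$, so
$R\cap R'=\varnothing$. If row $i$ meets $R$, then $q_i>0$ and
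$(i,j)\in R$ for every $j$ with $r_j=\sqrt{Ls}$. For such a row,
\[
\EE_j[w_{ij}M_{ij}1_R(i,j)]
\geq q_i\big(1/2-\kappa/L-2\kappa/L\big)\geq0.
\]
Thus $\Phi(M1_R)\geq0$ and, in the same way,
$\Phi(M1_{R'})\geq0$.

Fixing the values of $r_i$ and $r_j$ divides the complement $S$ of
$R\cup R'$ into at most $n^2$ product sets. The restriction of $M$
to each of them, extended by zero, is nonnegative and of rank at
most $2d+2$. On $S$ we have $M_{ij}\leq(2L+1)r_ir_j$, so
$\|M1_S\|_2\leq(2L+1)(L+4)s\leq204\kappa^2s$.
Definition~\ref{d:test}[c] and the Cauchy--Schwarz inequality give
$\Phi(M1_S)\geq-n\eta\|M1_S\|_2$, and \eqref{e:block} follows.

Now let $\sup_Z\|F-J_A\|\leq3\varepsilon$. Replacing $J_A$ by $F$
in \eqref{e:neg} adds four terms to the matrix. By
Definition~\ref{d:test}[b], each of them changes $\Phi$ by at most
$9\varepsilon$. The new value is therefore at most $-\varepsilon$.
Summing \eqref{e:block} over the blocks of a representation as in
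Definition~\ref{d:cost}, we obtain
$\varepsilon\leq408\kappa^2n\eta\cost_d(F)$. It remains to apply
Proposition~\ref{p:cost}(iii).
\end{proof}

\section{The square-root barrier}
\label{sec:3}

Condition [c] of Definition~\ref{d:test} is the difficult one. It
requires that all the nearly nonnegative functions in a
$D$-dimensional space be controlled at once, to a precision
$e^{-t}$. A union bound over a net at this precision would lose a
factor of order $e^{Dt}$. The next theorem loses only
$2e^{\zeta t}$, after an amount of noise that does not depend
on $D$.

\begin{theorem}
\label{t:pos}
Let $V$ be a Euclidean space of dimension $D\geq1$, let
$U\colon V\to L^2(\mu)$ be linear with $\|U\|\leq1$, and let
$\Xi\subset V$ be a nonempty closed cone. Let $t>0$ and
$0<\zeta\leq1$ satisfy
\[
10\sqrt{D^3n}\leq\zeta t\leq n\quad\text{and}\quad
(\forall\xi\in\Xi)\;\;\|(U\xi)_-\|_2\leq e^{-t}\|\xi\|.
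\]
Set $\beta=e^{-4/\zeta}/2$ and
$\Psi(\omega)=\max\{(T_\beta U\xi)_-(\omega)\mid\xi\in\Xi,\;
\|\xi\|\leq1\}$. Then $\|\Psi\|_2\leq2e^{-(1-\zeta)t}$.
\end{theorem}

\begin{proof}
Set $h=\zeta t$ and $\alpha=e^{h-t}$. For $s\geq\ln2$, define
\[
\psi_s(\omega)=\max_{\xi\in\Xi,\,\|\xi\|\leq1}
\big({-}(T_{e^{-s}}U\xi)(\omega)-\alpha\big)_+.
\]
Noise operators preserve order and fix the constants. Hence
$0\leq\psi_{s+u}\leq T_{e^{-u}}\psi_s$ for $u\geq0$, and the
locally Lipschitzian function $s\mapsto\|\psi_s\|_2^2$ satisfies
\begin{equation}
\label{e:heat}
\frac{d}{ds}\|\psi_s\|_2^2\leq-2\mathcal E(\psi_s)
\quad\text{a.e.}
\end{equation}
We are going to show that
\begin{equation}
\label{e:gap}
(\forall s\geq\ln2)\quad
\mathcal E(\psi_s)\geq\tfrac h4\|\psi_s\|_2^2.
\end{equation}

Fix $s$, and write $T=T_{e^{-s}}$ and $\psi=\psi_s$. To each
$\omega\in\Omega$ attach the norm
\[
\|\xi\|_\omega=(T|U\xi|)(\omega)+\alpha\|\xi\|
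\]
on $V$. The kernel of $T$ is $\prod_l(1+e^{-s}\omega_lb_l)$, and
$e^{-s}\leq1/2$. Thus $\|\cdot\|_\omega$ and $\|\cdot\|_{\omega^l}$
are within a factor $3$ of each other. Lemma~\ref{l:part} with
$p=h/(2n)$ provides a random partition $\mathcal P$ of $\Omega$
that separates $\omega$ from $\omega^l$ with probability at most
$p$. In each cell, the norms are within a factor $e^R$ of one
another, where $R=44D^2n/h$.

We claim that every cell $Q$ satisfies
\begin{equation}
\label{e:cell}
\mu(Q\cap\{\psi>0\})\leq e^{-h}.
\end{equation}
Fix $\omega_0\in Q$. The set
$\{\xi\in\Xi\mid\|\xi\|_{\omega_0}=1\}$ contains an
$(e^{-2R}/8)$-net $\mathcal N$ of itself, for the norm
$\|\cdot\|_{\omega_0}$, with at most $(24e^{2R})^D$ points. Let
$\omega\in Q$ be such that $\psi(\omega)>0$. Then some $\xi\in\Xi$
satisfies $(TU\xi)(\omega)<-\alpha\|\xi\|$, and we can scale it so
that $\|\xi\|_{\omega_0}=1$. Since $|f|=f+2f_-$,
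\[
\|\xi\|_\omega\leq2\big(T(U\xi)_-\big)(\omega).
\]
A nearest point $\xi'\in\mathcal N$ satisfies
$\|\xi-\xi'\|_\omega\leq e^{-R}/8\leq\|\xi\|_\omega/8$. Therefore
\[
\big(T(U\xi')_-\big)(\omega)\geq\tfrac38\|\xi\|_\omega
\geq\tfrac13\|\xi'\|_\omega\geq\tfrac\alpha3\|\xi'\|.
\]
For a fixed $\xi'\in\mathcal N$, we have
$\|T(U\xi')_-\|_2\leq e^{-t}\|\xi'\|$. By Chebyshev's inequality,
the set where $T(U\xi')_-\geq\alpha\|\xi'\|/3$ has measure at most
$9e^{-2h}$. Finally, our assumptions on $h$ give
$9(24e^{2R})^D\leq\exp(100D^3n/h)\leq e^h$. This proves
\eqref{e:cell}.

We can now apply \eqref{e:FK} to each function $\psi1_Q$. Summing
over the cells gives
\[
\frac h2\|\psi\|_2^2\leq\sum_{Q\in\mathcal P}\mathcal E(\psi1_Q)
=\mathcal E(\psi)+\frac12\sum_{l=1}^n\EE_\omega\big[
\psi(\omega)\psi(\omega^l)
1_{\{\mathcal P\text{ separates }\omega,\,\omega^l\}}\big].
\]
The mean of the last term over $\mathcal P$ is at most
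$(np/2)\|\psi\|_2^2=(h/4)\|\psi\|_2^2$. This establishes
\eqref{e:gap}.

Expanding $\xi$ in an orthonormal basis of $V$ shows that
$\|\psi_{\ln2}\|_2\leq\sqrt D$. Hence, at $s=\ln2+4/\zeta$,
\eqref{e:heat} and \eqref{e:gap} yield
$\|\psi_s\|_2\leq\sqrt De^{-t}\leq\alpha$. For this $s$ we have
$e^{-s}=\beta$ and $\Psi\leq\psi_s+\alpha$, which completes the
proof.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{t:main}
Let $0<\delta<1/2$. There exist strictly positive constants
$\varepsilon$, $\theta$, $c$, and $c'$, depending only on $\delta$,
with the following property. For every sufficiently large $n$,
there is an intersection $C\subset\RR^n$ of
$m=\lfloor e^{\theta n}\rfloor$ closed half-spaces such that
$0\in C$ and the following hold.
\begin{enumerate}
\item
$\spl_d(N_C,\varepsilon)\geq m^{1/2-\delta}$ whenever
$1\leq d\leq cn^{1/3}$.
\item
The Kuhn--Tucker conditions define a $1$-split form whose output is
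exactly $\proj_Cz$. On this form, Definition~\ref{d:split}{\rm[a]}
and {\rm[b]} each hold with some $P\leq c'\sqrt m$.
\end{enumerate}
\end{theorem}

\begin{proof}
The normals of $C$ will be random points of the cube. Most points
of the cube have correlation at most $\tau$ with all of them. We
build a test that nevertheless assigns to these pairs the mean
correlation $2\tau$.

\emph{Parameters.} Set $\zeta=\delta/7$ and
$\beta=e^{-4/\zeta}/2$. Choose $\tau>0$ so small that
$\sigma=2\tau/\beta$ satisfies
\begin{equation}
\label{e:tau}
\ln\big(40/(\beta\zeta)\big)\leq(\zeta/2)\ln(1/\sigma).
\end{equation}
In particular, $2\tau<\sigma<1$. Set
\[
\theta=\frac{\tau^2}4,\qquad\varepsilon=\frac{\tau^2}{148},\qquad
\kappa=m^\zeta,\qquad
\nu=\Big\lceil\frac{\ln m}{2\ln(1/\sigma)}\Big\rceil.
\]
Throughout, $n$ is large in terms of $\delta$. Then
$4\ln m\leq\tau^2n\leq5\ln m$, $m\leq2^n$, and
$\sigma^\nu\leq m^{-1/2}$. For $0<\rho\leq\sigma$, consider the
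truncated noise kernel $W_\rho=\sum_{j\leq\nu}\rho^je_j$, and use
the same symbol for the corresponding operator on $L^2(\mu)$.

\emph{Size of the kernels.} Set $r=\zeta\tau/20$. For complex $s$
with $|s|=r$, we have
$|1+sa_lb_l|^2\leq\exp(2a_lb_l\operatorname{Re}s+r^2)$. Cauchy's
estimate therefore gives
$|e_j(a,b)|\leq r^{-j}\exp(r|\scal ab|+r^2n/2)$. Moreover,
$\sum_{j\leq\nu}(\sigma/r)^j\leq2(\sigma/r)m^{\zeta/4}$ by
\eqref{e:tau}, and $r\tau n+r^2n/2\leq(\zeta/2)\ln m$. Consequently,
\begin{equation}
\label{e:W}
|W_\rho(a,b)|\leq\frac\kappa2\exp\big(r(|\scal ab|-\tau n)\big)
\quad\text{and}\quad\|W_\rho(a,\cdot)\|_2\leq\kappa.
\end{equation}
The second bound follows from the first because
$\EE_be^{2r|\scal ab|}\leq2e^{2r^2n}$ and $r\leq\tau$.

\emph{Choice of the normals.} Draw $a_1,\ldots,a_m$ independently
from $\mu$. Set $I=\{1,\ldots,m\}$,
\[
J=\Big\{b\in\Omega\;\Big|\;\max_{i\in I}|\scal{a_i}b|\leq\tau n
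\;\text{ and }\;\frac1m\sum_{i\in I}W_{2\tau}(a_i,b)\geq\frac12
\Big\},
\]
and $U\colon L^2(I)\to L^2(\mu)\colon
u\mapsto m^{-1}\sum_iu_iW_\sigma(a_i,\cdot)$. We claim that, with
probability tending to $1$,
\begin{equation}
\label{e:sample}
\mu(\Omega\smallsetminus J)\leq m^{-1/2},\qquad\|U\|\leq2,\qquad
(\forall u\geq0)\;\;\|(Uu)_-\|_2\leq m^{2\zeta-1/2}\|u\|_2.
\end{equation}

For fixed $b$, the variables $W_{2\tau}(a_i,b)$ have mean $1$ and
variance at most $\kappa^2$. By the inequalities of Hoeffding and
Chebyshev, the expectation of $\mu(\Omega\smallsetminus J)$ is at
most $2me^{-\tau^2n/2}+4\kappa^2/m=o(m^{-1/2})$. This gives the
first assertion.

Next, $UU^*$ is an average of $m$ independent rank-one operators of
norm at most $\kappa^2$, and their common expectation $W_\sigma^2$
has norm $1$. The expected squared Hilbert--Schmidt norm of
$UU^*-W_\sigma^2$ is at most $\kappa^4/m=o(1)$. This gives the
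second assertion.

For the third, let $v\in L^2(\mu)$ satisfy $v\geq0$ and
$\|v\|_2\leq1$. Since $T_\sigma v\geq0$, we have
$\|(W_\sigma v)_-\|_2\leq\|W_\sigma-T_\sigma\|\leq m^{-1/2}$.
Also, $(U^*v)_i=(W_\sigma v)(a_i)$. Apply Lemma~\ref{l:sample} to
the vectors $\phi_a=W_\sigma(a,\cdot)/\kappa$. With probability
tending to $1$, all such $v$ satisfy
\[
\|(U^*v)_-\|_2^2\leq\lceil\log_2m\rceil
\frac{48+73\kappa^2\ln m}{m}\leq m^{4\zeta-1}.
\]
Finally, for $u\geq0$, we have
$\|(Uu)_-\|_2=\sup_v(-\scal u{U^*v})
\leq\|u\|_2\sup_v\|(U^*v)_-\|_2$, with $v$ as above. This proves
the claim.

Fix points for which \eqref{e:sample} holds. Write
$\widehat a=a/\sqrt n$ for $a\in\Omega$, and define
\[
C=\big\{x\in\RR^n\mid(\forall i\in I)\;
\scal{\widehat a_i}x\leq\tau^2/2\big\}.
\]

(i): Set $w_{ib}=W_{2\tau}(a_i,b)$ for $(i,b)\in I\times J$. We
check that $w$ is a $(2d+2,\kappa,m^{3\zeta-1/2})$-test. Over the
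whole cube, $\EE_bW_{2\tau}(a,b)=1$ and
$\EE_b[W_{2\tau}(a,b)\scal{\widehat a}{\widehat b}]=2\tau$. By
\eqref{e:W} and \eqref{e:sample}, the set $\Omega\smallsetminus J$
contributes at most $\kappa m^{-1/4}=o(1)$ in absolute value to
each of these means. Hence, uniformly in $i$,
\begin{equation}
\label{e:mom}
\EE_{b\in J}w_{ib}=1+o(1)\quad\text{and}\quad
\EE_{b\in J}\big[w_{ib}\scal{\widehat a_i}{\widehat b}\big]
=2\tau+o(1).
\end{equation}
Together with \eqref{e:W} and the definition of $J$, this gives
Definition~\ref{d:test}[a]. Since $W_{2\tau}=T_\beta W_\sigma$, the
bilinear form in [b] has norm at most
$\|T_\beta U\|/\sqrt{\mu(J)}\leq3$.

To verify [c], let $M\geq0$ be nonzero, of rank $D\leq2d+2$. Let
$V\subset L^2(I)$ be the span of its columns $M_b$, and let
$\Xi=\{\xi\in V\mid\xi\geq0\}$. Set $t=(1/2-2\zeta)\ln m$, so that
$\tau^2n/20\leq t\leq n$. With $c=(\zeta\tau^2/200)^{2/3}/4$, the
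assumption $d\leq cn^{1/3}$ gives $10\sqrt{D^3n}\leq\zeta t$. By
\eqref{e:sample}, Theorem~\ref{t:pos} applies to the restriction of
$U/2$ to $V$. With the function $\Psi$ of that theorem,
\[
\Phi(M)=\EE_{b\in J}(T_\beta UM_b)(b)
\geq-2\,\EE_{b\in J}\big[\Psi(b)\|M_b\|_2\big]
\geq-6e^{-(1-\zeta)t}\|M\|_2
\geq-m^{3\zeta-1/2}\|M\|_2.
\]

Now take the inputs $z_i=\widehat a_i$ for $i\in I$ and
$z_b=(\tau/2)\widehat b$ for $b\in J$. The projection of $z_i$ onto
the $i$th half-space is $(\tau^2/2)\widehat a_i$. This point lies
in $C$, so it equals $\proj_Cz_i$. Moreover, $z_b\in C$ by the
definition of $J$. Thus
\[
\scal{z_i-z_b}{\proj_Cz_i-\proj_Cz_b}
=\frac{3\tau^2}4-\Big(\frac\tau2+\frac{\tau^3}4\Big)
\scal{\widehat a_i}{\widehat b}.
\]
By \eqref{e:mom}, the value of $\Phi$ on this matrix is
$-\tau^2/4-\tau^4/2+o(1)\leq-37\varepsilon$.
Proposition~\ref{p:test} now gives
\[
\spl_d(N_C,\varepsilon)\geq
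\frac{\varepsilon^3m^{1/2-5\zeta}}{2^{14}n}-1\geq m^{1/2-\delta}.
\]

(ii): Let $Lx=(\scal{\widehat a_i}x)_{i\in I}$ and
$\mathbf1=(1,\ldots,1)$. On $\XX=\RR^n\oplus\RR^m$, with the
standard norm, set
\[
Ez=(z,0),\qquad\WW(x,v)=(L^*v,-Lx),\qquad
\BB(x,v)=\{0\}\times\big((\tau^2/2)\mathbf1+N_{\RR^m_+}v\big).
\]
Then \eqref{e:incl} is the Kuhn--Tucker system for $x=\proj_Cz$. It
has a solution $(x,v)$ because the constraints are affine. We have
$\|x\|\leq1$, and complementarity gives
$(\tau^2/2)\sum_iv_i=\scal x{z-x}\leq1/4$. Since
$\|L\|\leq\sqrt m$, property [a] holds at accuracy $0$ with
$\xx_0=0$ and $P=(1+\sqrt m)(1+\tau^{-4})$. Property [b] follows
from Proposition~\ref{p:cost}(ii).
\end{proof}

\begin{remark}
Theorem~\ref{t:main} has the following limits.
\begin{enumerate}
\item
Some restriction on $d$ is needed. For $d=n$, the choice $\BB=N_C$,
$\WW=0$, and $E=\Id$ has $P=1$. The exponent $1/3$ comes from
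Lemma~\ref{l:part}, and we do not know whether the theorem extends
to $d\leq cn$.
\item
The projective methods of \cite{CE,BC} use steps that depend on
$z$, and we do not claim an iteration bound for them. What applies
to every algorithm is the geometric conclusion: on an exact
$d$-split form with $d\leq cn^{1/3}$, any fixed starting point is,
for some $z\in Z$, at squared distance at least
$m^{1/2-\delta}/(2\|\MM\|)$ from all the solutions of
\eqref{e:incl}.
\item
The proof uses the fact that the output map is the adjoint of the
input map. This is the feature that lets $\BB+\WW$ stand in for $A$
inside a larger monotone inclusion. Computations with an unrelated
output map are not covered.
\end{enumerate}
\end{remark}

\section{Applications}
\label{sec:4}

\subsection{Application to general maximally monotone operators}

In finite dimension, every operator can be split approximately into
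scalar ones. The construction below writes out the optimality
conditions for the Fitzpatrick function \cite{Fitz} of a finite
part of the graph. It is close in spirit to the self-dual
representation of \cite{Gho}.

\begin{proposition}
\label{p:upper}
Let $A\colon\RR^n\to2^{\RR^n}$ be maximally monotone with
$0\in A0$, and let $0<\varepsilon\leq1$. Then
$\spl_1(A,\varepsilon)\leq228(5/\varepsilon)^{n/2}$.
\end{proposition}

\begin{proof}
Let $z_1,\ldots,z_m\in Z$ be an $(\varepsilon/2)$-net of $Z$ with
$m\leq(5/\varepsilon)^n$. The points $x_i=J_Az_i$ and
$x_i^*=z_i-x_i$ lie in $Z$. Let $X$ and $Y$ be the matrices with
columns $x_i$ and $x_i^*$, respectively, and set
$q=(\scal{x_i}{x_i^*})_i$. On
$\XX=\RR^n\oplus\RR^n\oplus\RR\oplus\RR^m$, define $Ez=(z,0,0,0)$
and
\begin{align*}
\WW(x,y,t,v)&=\tfrac12\big(y+Yv,\;Xv-x,\;-\scal{\mathbf1}v,\;
t\mathbf1-Y^*x-X^*y\big),\\
\BB(x,y,t,v)&=\{0\}\times\{0\}\times\{1/2\}\times
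\big(q/2+N_{\RR_+^m}v\big).
\end{align*}
The operator $\WW$ is skew and
$\|\MM\|\leq1+(1+\sqrt{3m})/2\leq3\sqrt m$. Inclusion
\eqref{e:incl} reads
\[
x=Xv,\quad y=2(z-x)-Yv,\quad\scal{\mathbf1}v=1,\quad
Y^*x+X^*y-q-t\mathbf1\in N_{\RR_+^m}v.
\]
By the first two equations, $g(v)=Y^*x+X^*y-q$ is a continuous
function of $v$. Let $S$ be the probability simplex. By Brouwer's
theorem, $v\mapsto\proj_S(v+g(v))$ has a fixed point. Taking
$t=\max_ig_i(v)$ then yields a solution $\xx$. It satisfies
$\|v\|\leq1$, $\|x\|\leq1$, $\|y\|\leq5$, and $|t|\leq7$, so
$\|\MM\|\,\|\xx\|^2\leq228\sqrt m$.

For $z=z_i$, a solution is $(x_i,x_i^*,q_i,v)$, where $v$ is the
$i$th unit vector. Indeed, the $j$th coordinate of
$g(v)-q_i\mathbf1$ is then $-\scal{x_i-x_j}{x_i^*-x_j^*}\leq0$,
with equality for $j=i$. By the monotonicity of $\BB+\WW$, outputs
$x$ and $x'$ for inputs $z$ and $z'$ satisfy
$\|x-x'\|^2\leq\scal{x-x'}{z-z'}$. The output map is thus
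nonexpansive and agrees with $J_A$ on the net. Hence it is within
$\varepsilon$ of $J_A$ on $Z$.
\end{proof}

\begin{corollary}
There exist strictly positive absolute constants $\varepsilon$,
$c$, $c_1$, and $c_2$ such that the following hold.
\begin{enumerate}
\item
For all large $n$ and $1\leq d\leq cn^{1/3}$,
\[
e^{c_1n}\leq\sup_A\spl_d(A,\varepsilon)\leq e^{c_2n},
\]
where $A$ ranges over the maximally monotone operators on $\RR^n$
with $0\in A0$.
\item
There is a closed convex set $C\subset\ell^2$ containing $0$ such
that $\spl_d(N_C,\varepsilon)=+\infty$ for every integer $d\geq1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i): Combine Theorem~\ref{t:main}, for $\delta=1/4$, with
Proposition~\ref{p:upper}.

(ii): Let $(C_n)_{n\geq n_0}$ be the polyhedra used in (i).
Identify $\ell^2$ with $\bigoplus_{n\geq n_0}\RR^n$, with canonical
injections $\iota_n$, and set $C=\ell^2\cap\prod_nC_n$. Then
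$\proj_C\circ\iota_n=\iota_n\circ\proj_{C_n}$. Given a $d$-split
form on $\ell^2$, replace $E$ by $E\iota_n$ and $\WW$ by
$\WW+E(\Id-\iota_n\iota_n^*)E^*$. This is a $d$-split form on
$\RR^n$ with the same $\BB$ and $\MM$, and its outputs are the
original ones composed with $\iota_n^*$. Hence
$\spl_d(N_C,\varepsilon)\geq\spl_d(N_{C_n},\varepsilon)\to+\infty$.
\end{proof}

\subsection{Application to the semidefinite cone}

The polyhedra of Theorem~\ref{t:main} are random. An explicit
example is the cone $\mathbb S^n_+$ of positive semidefinite
matrices in the space of symmetric $n\times n$ matrices, equipped
with the Frobenius norm. Its projector is computed by one
eigendecomposition. We show that this step cannot be traded for
polynomially many iterations of Algorithm~\ref{algo} on small
blocks, however many blocks are used. The matrix
$(\scal ab^2)_{a,b\in\Omega}$ and the use of hypercontractivity
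come from Fawzi \cite{Faw}; see also \cite{SP}.

\begin{theorem}
There is an absolute constant $c>0$ such that, for all large $n$
and $1\leq d\leq cn/\ln^2n$,
\[
\spl_d\Big(N_{\mathbb S_+^n},\frac1{20n^2}\Big)\geq
\exp\Big(c\min\Big\{\sqrt n,\frac n{d\ln n}\Big\}\Big).
\]
\end{theorem}

\begin{proof}
Set $D=2d+2$, $q=\min\{\sqrt n,n/(d\ln n)\}/500$, and
$q'=q+D\ln(20n)$. For large $n$ we have $8e^2qq'\leq n$. If
$c\leq1/20000$, we also have $q\geq40\ln n$.

Take $I=J=\Omega$ and $w=2-8e_2/n$. Since
$e_2(a,b)=(\scal ab^2-n)/2$, we have $|8e_2/n|\leq4n$. The operator
with kernel $w$ is $2\Pi_0-(8/n)\Pi_2$. Hence
Definition~\ref{d:test}[a] and [b] hold with $\kappa=6n$.

To verify [c], let $M\geq0$ have rank at most $D$. Divide each
nonzero row $M_a$ by $\|M_a\|_1$. The resulting vectors can be
partitioned into at most $(20n)^D$ classes of $L^1$-diameter at
most $1/(4n)$. In class $k$, let $v_k$ be a vector of least $L^2$
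norm. Let $u_k(a)$ be $\|M_a\|_1$ if row $a$ belongs to class $k$,
and $0$ otherwise. Then $M'=\sum_ku_k\otimes v_k$ satisfies
$\|M-M'\|_1\leq\EE M/(4n)$ and $\|M'_a\|_2\leq\|M_a\|_2$ for every
$a$. The supports of the functions $u_k$ are disjoint, so
\begin{gather*}
\sum_k\|u_k\|_1\|v_k\|_1=\EE M,\qquad
\sum_k\|u_k\|_1\|v_k\|_2\leq\|M\|_2,\\
\sum_k\|u_k\|_2\|v_k\|_2\leq(20n)^{D/2}\|M\|_2.
\end{gather*}
For $p\geq2$, hypercontractivity and H\"older's inequality give
\[
\|\Pi_2f\|_2\leq p\|f\|_{p/(p-1)}
\leq p\|f\|_1^{1-2/p}\|f\|_2^{2/p}
\leq ep\big(\|f\|_1+e^{-p/2}\|f\|_2\big).
\]
Applying this to $u_k$ with $p=q'$ and to $v_k$ with $p=q$, we get
\[
\frac8n\EE[e_2M']\leq\frac8n\sum_k\|\Pi_2u_k\|_2\|\Pi_2v_k\|_2
\leq\EE M+3e^{-q/2}\|M\|_2.
\]
Since $(8/n)\EE[e_2(M-M')]\leq\EE M$, condition [c] holds with
$\eta=3e^{-q/2}$.

Take $z_a=-aa^\top/n$ for $a\in I$ and $z_b=bb^\top/n^2$ for
$b\in J$. These points lie in $Z$, and their projections onto
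$\mathbb S_+^n$ are $0$ and $z_b$, respectively. The matrix in
\eqref{e:neg} is therefore
$\scal ab^2/n^3+1/n^2=2/n^2+2e_2(a,b)/n^3$. Since $\EE e_2=0$ and
$\EE e_2^2=n(n-1)/2$, the value of $\Phi$ on it is
$4/n^2-8(n-1)/n^3\leq-2/n^2$. Thus \eqref{e:neg} holds with
$\varepsilon=1/(20n^2)$. Proposition~\ref{p:test} gives the lower
bound $c_0n^{-9}e^{q/2}-1$, where $c_0>0$ is absolute. As
$e^{q/4}\geq n^{10}$, this exceeds $e^{q/4}$ for large $n$.
\end{proof}

\appendix
\section{Appendix}

Random partitions of the following type are a standard tool in
metric geometry. They are available in spaces of finite Nagata
dimension \cite{LS,NS}. We need an explicit dependence on $D$, and
so we give a direct construction.

\begin{lemma}
\label{l:part}
Let $V$ be a real vector space of dimension $D\geq1$, and let
$0<p\leq1$. Every finite family of norms on $V$ admits a random
partition with the following properties.
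\begin{enumerate}
\item
Two norms in the same cell are within a factor $\exp(22D^2/p)$ of
each other.
\item
Two norms that are within a factor $3$ of each other are separated
with probability at most $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a basis $(f_i)$ of $V$. Let $V_i$ be the span of
$f_1,\ldots,f_i$, with $V_0=\{0\}$, and set $r=10D/p$. Let
$(\theta_{ij})_{1\leq j\leq i\leq D}$ be independent and uniform on
$[0,1]$. Using the same random numbers for all the norms, we attach
to each norm a basis $(b_i)$ of $V$. The cells are the sets of
norms that receive the same basis.

Given a norm, let $\lambda_i$ be the unique element of
$\exp(r(\mathbb Z+\theta_{ii}))$ such that
\[
e^{-2ri}\leq h_i<e^{-2ri+r},\quad\text{where}\quad
h_i=\dist(\lambda_if_i,V_{i-1}).
\]
Let $c_i$ be $\lambda_i$ times a point of least norm in
$f_i+V_{i-1}$, this point being chosen in advance. Then
$\|c_i\|=h_i\leq1$. Having constructed a basis
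$b_1,\ldots,b_{i-1}$ of $V_{i-1}$, write
$c_i=\lambda_if_i+\sum_{j<i}\alpha_{ij}b_j$ and set
\[
b_i=\lambda_if_i+\sum_{j<i}\lfloor\alpha_{ij}+\theta_{ij}\rfloor b_j.
\]

(i): Let $|v|_b$ be the largest absolute value of the coordinates
of $v$ in the basis $(b_i)$. The vector $c_i-b_i$ is a combination
of $b_1,\ldots,b_{i-1}$ with coefficients in $[-1,1]$. Hence
$|c_i|_b\leq1$ and, by induction, $\|b_i\|\leq2^{i-1}$. It follows
that $\|v\|\leq2^D|v|_b$ for every $v\in V$.

Conversely, let $v=\sum_{j\leq i}\beta_jc_j\in V_i$. Then
$|\beta_i|h_i=\dist(v,V_{i-1})\leq\|v\|$, and so
$\|v-\beta_ic_i\|\leq2\|v\|$. Descending induction gives
$|\beta_j|h_j\leq2^{i-j}\|v\|$. Thus
\begin{equation}
\label{e:coord}
(\forall v\in V_i)\quad
|v|_b\leq\sum_{j\leq i}|\beta_j|\leq2^De^{2ri}\|v\|.
\end{equation}
Two norms with the same basis are therefore within a factor
$4^De^{2rD}\leq\exp(22D^2/p)$.

(ii): Mark by primes the objects attached to the second norm. The
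two values of $\ln\dist(f_i,V_{i-1})$ differ by at most $\ln3$, so
$\lambda_i\neq\lambda_i'$ has probability at most $(\ln3)/r$.
Suppose that $\lambda_i=\lambda_i'$ and that $b_j=b_j'$ for $j<i$.
Then $c_i-c_i'\in V_{i-1}$ and
$\|c_i-c_i'\|\leq h_i+3h_i'\leq4e^{-2ri+r}$. By \eqref{e:coord},
$|\alpha_{ij}-\alpha_{ij}'|\leq2^{D+2}e^{-r}$ for $j<i$. The
variables $(\theta_{ij})_{j<i}$ are independent of everything used
up to this point. Hence $b_i\neq b_i'$ has conditional probability
at most $D2^{D+2}e^{-r}$. Since $e^{-r}\leq pe^{-9D}$, the
probability of separation is at most
$D(\ln3)/r+D^22^{D+2}e^{-r}\leq p$.
\end{proof}

The second lemma is a variant of the optimistic rates of
\cite{SST}. Its proof uses the Gaussian perturbation argument of
PAC-Bayesian margin bounds \cite{LST}.

\begin{lemma}
\label{l:sample}
Let $(\phi_a)_{a\in\Omega}$ lie in the unit ball of a Euclidean
space, and set $f_v(a)=\scal{\phi_a}v$. Let $m\geq3$, let
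$L=\lceil\log_2m\rceil$, and draw $a_1,\ldots,a_m$ independently
from $\mu$. With probability at least $1-L/m$, every $v$ with
$\|v\|\leq1$ satisfies
\[
\frac1m\sum_{i=1}^m\big(f_v(a_i)\big)_-^2
\leq48L\|(f_v)_-\|_2^2+\frac{73L\ln m}m.
\]
\end{lemma}

\begin{proof}
Let $\mu_m$ be the empirical measure of the sample. Fix
$t\in\{2^{-1},\ldots,2^{-L}\}$ and set
\[
G(v)=m\big((\ln2)\mu_m(f_v\leq-t)-\mu(f_v\leq-t)\big).
\]
For fixed $v$, the expectation of $e^{G(v)}$ over the sample is
$(1+p)^me^{-mp}\leq1$, where $p=\mu(f_v\leq-t)$. Let $g$ be a
centered Gaussian vector with covariance $t^2\Id/(8\ln m)$. By
Markov's inequality, with probability at least $1-L/m$ the sample
satisfies $\EE_ge^{G(g)}\leq m$ for all $L$ values of $t$. Fix such
a sample, and let $\|v\|\leq1$.

The relative entropy of the law of $v+g$ with respect to that of
$g$ is at most $4(\ln m)/t^2$. A change of measure and Jensen's
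inequality give
\[
\EE_gG(v+g)\leq4(\ln m)/t^2+\ln\EE_ge^{G(g)}\leq5(\ln m)/t^2.
\]
The event $f_{v+g}(a)\leq-t$ has probability at least $1/2$ if
$f_v(a)\leq-t$, and at most $1/m$ if $f_v(a)>-t/2$. Consequently,
\[
\frac{\ln2}2\mu_m(f_v\leq-t)
\leq\mu(f_v\leq-t/2)+\frac{6\ln m}{mt^2}.
\]
By Chebyshev's inequality, it follows that
$t^2\mu_m(f_v\leq-t)\leq12\|(f_v)_-\|_2^2+18(\ln m)/m$. To finish,
sum over $t$ and use the inequality
$x_-^2\leq m^{-2}+\sum_t4t^21_{\{x\leq-t\}}$, valid for $|x|\leq1$.
\end{proof}

\begin{thebibliography}{99}
\small\setlength{\itemsep}{0pt}

\bibitem{Book} H. H. Bauschke and P. L. Combettes, \emph{Convex
Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed.,
Springer, 2017.

\bibitem{BAC} L. M. Brice\~no-Arias and P. L. Combettes, A
monotone+skew splitting model for composite monotone inclusions in
duality, \emph{SIAM J. Optim.} 21 (2011).

\bibitem{BC} M. N. B\`ui and P. L. Combettes, Multivariate monotone
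inclusions in saddle form, \emph{Math. Oper. Res.} 47 (2022).

\bibitem{CLRS} S. O. Chan, J. R. Lee, P. Raghavendra, and D.
Steurer, Approximate constraint satisfaction requires large LP
relaxations, \emph{J. ACM} 63 (2016).

\bibitem{CE} P. L. Combettes and J. Eckstein, Asynchronous
block-iterative primal-dual decomposition methods for monotone
inclusions, \emph{Math. Program.} 168 (2018).

\bibitem{Depth} \emph{Depth bounds for 1-Lipschitz neural
networks}, arXiv:2612.49038.

\bibitem{Indep} \emph{Exponential lower bounds for linear and
semidefinite formulations and their approximations via bounded
independence}, arXiv:2612.35578.

\bibitem{Faw} H. Fawzi, On polyhedral approximations of the
positive semidefinite cone, arXiv:1811.09649.

\bibitem{FP} H. Fawzi and P. A. Parrilo, Lower bounds on
nonnegative rank via nonnegative nuclear norms, \emph{Math.
Program.} 153 (2015).

\bibitem{Fitz} S. Fitzpatrick, Representing monotone operators by
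convex functions, \emph{Proc. Centre Math. Anal. Austral. Nat.
Univ.} 20 (1988).

\bibitem{Gho} N. Ghoussoub, Maximal monotone operators are selfdual
vector fields and vice-versa, arXiv:math/0610494.

\bibitem{Gou} A. Goujon, Universality of certifiably 1-Lipschitz
ReLU networks, arXiv:2611.37762.

\bibitem{GPT} J. Gouveia, P. A. Parrilo, and R. R. Thomas, Lifts of
convex sets and cone factorizations, \emph{Math. Oper. Res.} 38
(2013).

\bibitem{Gross} L. Gross, Logarithmic Sobolev inequalities,
\emph{Amer. J. Math.} 97 (1975).

\bibitem{KSZ} M. Kwan, L. Sauermann, and Y. Zhao, Extension
complexity of low-dimensional polytopes, arXiv:2006.08836.

\bibitem{LS} U. Lang and T. Schlichenmaier, Nagata dimension,
quasisymmetric embeddings, and Lipschitz extensions, \emph{Int.
Math. Res. Not.} (2005).

\bibitem{LST} J. Langford and J. Shawe-Taylor, PAC-Bayes \&
margins, \emph{Adv. Neural Inf. Process. Syst.} 15 (2002).

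\bibitem{LM} P.-L. Lions and B. Mercier, Splitting algorithms for
the sum of two nonlinear operators, \emph{SIAM J. Numer. Anal.} 16
(1979).

\bibitem{MT} Y. Malitsky and M. K. Tam, Resolvent splitting for
sums of monotone operators with minimal lifting, arXiv:2108.02897.

\bibitem{MFS} D. Murari, T. Furuya, and C.-B. Sch\"onlieb,
Universal approximation by 1-Lipschitz networks: The vector-valued
case, arXiv:2612.03560.

\bibitem{NS} A. Naor and L. Silberman, Poincar\'e inequalities,
embeddings, and wild groups, \emph{Compos. Math.} 147 (2011).

\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions},
Cambridge University Press, 2014.

\bibitem{Ryu} E. K. Ryu, Uniqueness of DRS as the 2 operator
resolvent-splitting and impossibility of 3 operator
resolvent-splitting, \emph{Math. Program.} 182 (2020).

\bibitem{SP} D. Song and P. A. Parrilo, On approximations of the
PSD cone by a polynomial number of smaller-sized PSD cones,
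\emph{Math. Program.} 198 (2023).

\bibitem{Spin} J. E. Spingarn, Partial inverse of a monotone
operator, \emph{Appl. Math. Optim.} 10 (1983).

\bibitem{SST} N. Srebro, K. Sridharan, and A. Tewari, Smoothness,
low noise and fast rates, \emph{Adv. Neural Inf. Process. Syst.} 23
(2010).

\bibitem{Tseng} P. Tseng, A modified forward-backward splitting
method for maximal monotone mappings, \emph{SIAM J. Control Optim.}
38 (2000).

\bibitem{WS} B. Woodworth and N. Srebro, Tight complexity bounds
for optimizing composite objectives, \emph{Adv. Neural Inf.
Process. Syst.} 29 (2016).

\bibitem{Yan} M. Yannakakis, Expressing combinatorial optimization
problems by linear programs, \emph{J. Comput. System Sci.} 43
(1991).

\end{thebibliography}

\end{document}
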